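\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\par\noindent{\bf Proof.} }{\hfill$\Box$\par\medskip}

\newcommand{\cB}{\mathcal B}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}
\newcommand{\cU}{\mathcal U}
\newcommand{\cR}{\mathcal R}
\newcommand{\bp}{{\bf p}}
\newcommand{\bx}{{\bf x}}
\newcommand{\by}{{\bf y}}
\newcommand{\bz}{{\bf z}}
\newcommand{\bh}{{\bf h}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\ii}{\mathrm i}
\newcommand{\eps}{\varepsilon}

\title{Queues with two periods:\\ The worst-case rate of quasi-ergodic convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

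\begin{abstract}
We consider a birth and death process with intensities $\lambda_na(t)$ and
$\mu_nb(t)$, where $a$ and $b$ have periods $T_1$ and $T_2$ and positive
means. Either the state space is finite, or $\lambda_n,\mu_n$ converge and
the process is underloaded. We find, up to constant factors, the worst-case
accumulated error of the time averages of the state probabilities and of the
mean. Over integrable intensities it is given by the sum of the partial
quotients of $T_2/T_1$ reached by time $t$. Over $L^r$ intensities, $r>1$,
and over continuous ones it is given by the largest of them. In particular,
the averages converge at the rate $1/t$ for all continuous intensities with
the given means if and only if $T_2/T_1$ is rational or badly approximable.
\end{abstract}

\section{Introduction.}

A nonstationary queue has as a rule no steady state, and its long-run
performance is summarized by time averages. Before such an average settles,
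the queue must forget its initial state, and the oscillations of its
limiting regime must cancel. The first effect has been studied in depth,
mainly by means of the logarithmic norm; see \cite{z95}, \cite{gz},
\cite{dz}, \cite{zs}. The second is immediate when all intensities have a
common period. The limiting regime is then periodic, and its averages
converge at the rate $1/t$. For the periodic regime and the time-averaged
(``double'') mean see \cite{zl}, \cite{mar}.

Granovsky and Zeifman \cite{gz} studied birth and death processes (BDPs) with
intensities $\lambda_na(t)$, $\mu_nb(t)$, in which the arrival factor $a$ and
the service factor $b$ are only locally integrable and have periods
$T_1$, $T_2$ of their own. Theorem 1(iii) of \cite{gz} states that, under a
load condition and some conditions on $\lambda_n,\mu_n$, such a process is
{\it quasi-ergodic}: the time averages of its state probabilities converge.
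No rate is given there for this convergence, and we know of no later
estimate.

Limiting regimes of Markov processes with several periods were constructed
by Feng, Qu and Zhao \cite{fqz} for stochastic differential equations, and by
Liu and Lu \cite{ll} for the stochastic Navier--Stokes system. The latter
authors reduce time averages to sums along a rotation and obtain rates in the
central limit theorem for H\"older forcing with Diophantine frequencies. Such
sums are estimated by the Denjoy--Koksma inequality \cite{kn} and its
relatives; for recent results see \cite{klm}, \cite{tzz}. These estimates
concern whole smoothness classes of summands. They do not tell which summands
a queue can produce.

The present paper finds the worst-case rate of quasi-ergodic convergence for
every finite or underloaded BDP of the above form with periodic $a,b$ of
given positive means. Let $q_k$ be the continued fraction denominators of
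$T_2/T_1$, and put $\kappa_k=\min(t,q_{k+1})/q_k$ for $q_k\le t$. These
numbers are essentially the partial quotients. Let $R(t)$ be the maximum over
$s\le t$ of $s$ times the error of the average over $[0,s]$. On any bounded
open set of intensities, the supremum of $1+R(t)$ has the following exact
order.
\begin{center}
\begin{tabular}{ll}
class of $a$ and $b$ & order\\ \hline
$L^1$ & $1+\sum_k\kappa_k$\\
$L^r$ with $1<r\le\infty$, or continuous & $1+\max_k\kappa_k$\\
Sobolev class $H^\beta$, $\beta>0$ & $1+\max_k\kappa_kq_k^{-2\beta}$
\end{tabular}
\end{center}
This holds both for the distribution and for the mean. The constants are
uniform when $T_2/T_1$ ranges over a compact subset of $(0,\infty)$, rational
values included. The sequences $\lambda_n,\mu_n$ affect only the constants.

The method has two ingredients. The first is a formula for the derivative of
the limiting regime with respect to the phase of $a$. It shows that this
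derivative behaves like a convolution of $a$ and $b$. This is why the sum of
the partial quotients, which the Denjoy--Koksma inequality gives, can be
replaced by their maximum without any smoothness of the intensities. The
second is the fact that every BDP of the class responds to the beats between
harmonics of $a$ and $b$. Both come from the commutator of the birth and
death matrices, whose appearance in averaging problems is familiar from the
Magnus expansion \cite{mag}.

\section{Preliminaries.}

Let $X(t)$ be a BDP on $E=\{0,\dots,N\}$, $1\le N\le\infty$, with birth
intensities $\lambda_na(t)$ and death intensities $\mu_nb(t)$. Here
$\lambda_n>0$ for $n<N$, $\mu_n>0$ for $n\ge1$, $\mu_0=0$, and $\lambda_N=0$
if $N<\infty$. We take $T_2$ as the unit of time and write
\[
a(t)=u(\alpha t),\qquad b(t)=v(t),\qquad
\alpha=T_2/T_1\in[\Theta^{-1},\Theta],
\]
where $\Theta\ge1$ is fixed and $u,v\ge0$ are integrable functions on
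$\mathbb T=\mathbb R/\mathbb Z$ with fixed means $\bar a,\bar b>0$. If
$N=\infty$, we assume throughout that
\begin{equation}\label{load}
\lambda_n\to\lambda\ge0,\qquad \mu_n\to\mu\in(0,\infty),\qquad
\lambda\bar a<\mu\bar b .
\end{equation}
The vector $\bp(t)$ of state probabilities satisfies the forward Kolmogorov
system
\begin{equation}\label{kolm}
\frac{d\bp}{dt}=A(t)\bp,\qquad A(t)=a(t)L+b(t)M,
\end{equation}
where $(L\bx)_n=\lambda_{n-1}x_{n-1}-\lambda_nx_n$ and
$(M\bx)_n=\mu_{n+1}x_{n+1}-\mu_nx_n$. We denote its Cauchy operator by
$U(t,s)$, and we fix an initial distribution $\bp(0)$ with finite support.

The symbol $|\bx|_*$ stands either for $\sum_n|x_n|$ or for $|\sum_nnx_n|$.
All results hold for both choices. The first measures the error in the
distribution and the second the error in the mean.

\begin{definition}
Let $\tilde\bpi=\lim_{t\to\infty}t^{-1}\int_0^t\bp(s)\,ds$ (the existence of
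the limit is verified below). The accumulated error is
\[
R(t)=\sup_{s\le t}\Big|\int_0^s(\bp(\tau)-\tilde\bpi)\,d\tau\Big|_* .
\]
\end{definition}
Thus the averages converge at the rate $O(1/t)$ exactly when $R$ is bounded.

Let $Y$ be one of the spaces $L^r(\mathbb T)$, $1\le r\le\infty$,
$C(\mathbb T)$, or $H^\beta(\mathbb T)$, $\beta>0$. The last has the norm
$(\sum_j(1+|j|)^{2\beta}|\hat g(j)|^2)^{1/2}$. We denote by $\cK(Y)$ the set
of pairs $(u,v)$ of nonnegative functions in $Y$ with means $\bar a,\bar b$.
It is a closed convex subset of $Y\times Y$. The positive constants $c,C$ may
depend on $\lambda_n,\mu_n,\bar a,\bar b,\Theta,\bp(0),Y$ and on the set of
pairs under consideration. They never depend on $\alpha$ or on time. We write
$e(x)=e^{2\pi\ii x}$, and $\langle x\rangle$ is the distance from $x$ to
$\mathbb Z$.

\medskip\noindent{\bf The limiting regime.}
Fix $\delta>1$, with $\delta^2\lambda\bar a<\mu\bar b$ if $N=\infty$. Let
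$\cB$ be the space of complex vectors with the norm
$\|\bx\|=\sum_n\delta^n|x_n|$, and $\cB_0$ its subspace $\sum_nx_n=0$. The
operators $L,M$ are bounded from $\cB$ to $\cB_0$, and $|\bx|_*\le C\|\bx\|$.

We need exponential weak ergodicity (cf.\ \cite[Theorem 1]{gz}) in a uniform
form, and also for complex intensities. Let $\cN_\eps$ be the set of complex
pairs $(u,v)$ whose distance from $\cK(L^1)$ in the norm $\|u\|_1+\|v\|_1$ is
less than $\eps$. This set is convex and invariant under translations of $u$
and of $v$.

\begin{lemma}\label{erg}
There are $\eps,\gamma,C>0$ such that for all $(u,v)\in\cN_\eps$
\begin{equation}\label{decay}
\|U(t,s)\bx\|\le Ce^{-\gamma(t-s)}\|\bx\|,\qquad \bx\in\cB_0,\quad s\le t.
\end{equation}
\end{lemma}

\begin{proof}
First let $(u,v)\in\cK(L^1)$, and put $V(n)=\delta^n$. The integrals of
$a-\bar a$ and $b-\bar b$ over intervals are bounded by $\Theta\bar a$ and
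$\bar b$. If $N=\infty$, choose $\lambda'>\lambda$ and $\mu'<\mu$ with
$\delta\lambda'\bar a<\mu'\bar b$. The function $y(t)={\rm E}V(X(t))$
satisfies
\[
y'\le-(1-\delta^{-1})(\mu'b-\delta\lambda'a)\,y+C(a+b).
\]
Hence there are $\tau\ge1$ and $C_0$ such that the transition kernel $P$ over
any interval of length $\tau$ obeys $PV\le V/2+C_0$. For $N<\infty$ this is
trivial. Also $P(n,0)\ge c_0>0$ whenever $V(n)\le5C_0$. Indeed, it suffices
that no birth and $n$ deaths occur, and on such an interval $\int a\le C$ and
$\int b\ge\bar b$.

By \cite[Theorem 1.3]{hm}, a kernel with these two properties strictly
contracts differences of probability vectors in a norm
$\sum_n(1+c_1V(n))|x_n|$, where $c_1>0$ and the contraction factor depend
only on $C_0,c_0$. This gives (\ref{decay}) on $\cK(L^1)$.

Now choose $\tau'$ so that the norm of $U(s+\tau',s)$ on $\cB_0$ is at most
$1/4$ for all these pairs. By Gronwall's inequality, a perturbation of the
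pair of size $\eps\le1$ changes this operator by at most $C\eps$. For small
$\eps$ the norm stays below $1/2$.
\end{proof}

We fix this $\eps$. Replace $a(t)$ by $u(x+\alpha t)$, where $x\in\mathbb T$
is a phase, and indicate the dependence on $x$ after a semicolon. Let
${\bf e}_n$ be the unit vectors. By (\ref{decay}),
\[
\Pi(t;x)={\bf e}_0+\int_{-\infty}^tU(t,s;x)A(s;x){\bf e}_0\,ds
\]
is the only solution of (\ref{kolm}) that is bounded on $\mathbb R$ and has
coordinate sum $1$. Uniformly in $t,x$, it is bounded on $\cN_\eps$ and, by
variation of constants, Lipschitz in $(u,v)$ for the $L^1$ norm. In
particular it is continuous in $x$. The integral converges uniformly, so
$\Pi$ depends holomorphically on $(u,v)$. By uniqueness,
$\Pi(t+1;x)=\Pi(t;x+\alpha)$.

Let $\nu$ be the uniform distribution on the closure of the set
$\{l\alpha:l\ge0\}\subset\mathbb T$, and put
\[
f(x)=\int_0^1\Pi(t;x)\,dt,\qquad
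\sigma_n(g)=\sum_{l=0}^{n-1}g(l\alpha)-n\int g\,d\nu .
\]
Then $\int_0^n\Pi(t;0)\,dt=\sum_{l<n}f(l\alpha)$. Hence the time averages of
$\Pi(t;0)$ converge to $\tilde\bpi=\int f\,d\nu$, and
\begin{equation}\label{Z}
Z(t):=\int_0^t(\Pi(s;0)-\tilde\bpi)\,ds=\sigma_{\lfloor t\rfloor}(f)+O(1)
\end{equation}
uniformly on $\cN_\eps$. For pairs in $\cK(L^1)$ we have
$\|\bp(t)-\Pi(t;0)\|\le Ce^{-\gamma t}$. So the BDP is quasi-ergodic, and
\begin{equation}\label{R}
R(t)=\max_{n\le t}|\sigma_n(f)|_*+O(1).
\end{equation}

\medskip\noindent{\bf Continued fractions.}
Let $m_k/q_k$, with $q_0=1$, be the convergents of $\alpha$. If $\alpha$ is
rational, the sequence $q_k$ ends with its denominator $Q$. Put
$\theta_k=q_k\alpha-m_k$. Whenever $q_{k+1}$ exists, we have the standard
inequalities
\begin{equation}\label{cf}
\frac1{2q_{k+1}}\le|\theta_k|\le\frac1{q_{k+1}},\qquad
\langle j\alpha\rangle\ge|\theta_k|\quad(0<j<q_{k+1}).
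\end{equation}
Also $q_{k+2}\ge2q_k$.

\begin{definition}
For $t\ge1$ let $I(t)$ be the set of $k$ such that $q_k\le t$ and $q_{k+1}$
exists. Put $\kappa_k=\min(t,q_{k+1})/q_k$ and
\[
\Psi(t)=1+\sum_{k\in I(t)}\kappa_k,\qquad
\Phi_\beta(t)=1+\max_{k\in I(t)}\kappa_kq_k^{-2\beta}\quad(\beta\ge0),
\]
with $\max\emptyset=0$. Set $\Phi_Y=\Psi$ for $Y=L^1$, $\Phi_Y=\Phi_\beta$
for $Y=H^\beta$, and $\Phi_Y=\Phi_0$ for $Y=C(\mathbb T)$ and $Y=L^r$, $r>1$.
\end{definition}

Put $w_j=|j|^{-1}\min(t,\langle j\alpha\rangle^{-1})$ if
$j\alpha\notin\mathbb Z$, and $w_j=0$ otherwise. Summing a geometric
progression, we get for continuous $g$
\begin{equation}\label{four}
|\sigma_n(g)|\le\sum_j|j\hat g(j)|\,w_j,\qquad n\le t .
\end{equation}
By {\it blocks} we mean the sets of integers $\{0\}$ and $\pm[2^l,2^{l+1})$,
$l\ge0$.

\begin{lemma}\label{w}
{\rm(i)} $w_j\le2|j|^{2\beta}\Phi_\beta(t)$ for all $j\ne0$ and $\beta\ge0$.

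{\rm(ii)} For $1<\rho\le\infty$ and every block $B$,
$\|w\|_{\ell^\rho(B)}\le C_\rho\Phi_0(t)$.
\end{lemma}

\begin{proof}
It suffices to consider $j>0$.

(i) For rational $\alpha$ the quantity $jw_j$ has period $Q$, so we may assume
$j<Q$. If $j>t$, then $w_j\le1$. Otherwise $q_k\le j<q_{k+1}$ for some
$k\in I(t)$, and $w_j\le2\kappa_k$ by (\ref{cf}).

(ii) Let $W=\sup_jw_j\le2\Phi_0(t)$, $B=[J,2J)$ and $\rho<\infty$. Put $J'=J$
for irrational $\alpha$ and $J'=\min(J,Q)$ otherwise. Cut $B$ into at most
$2J/J'$ intervals of at most $J'$ integers, and consider one of them. On it
$jw_j\le2WJ'$. Suppose that $jw_j>y>0$ at two of its points, at distance $d$
from each other. Then $y<t$ and $0<\langle d\alpha\rangle<2/y$, whence
$dW\ge dw_d\ge y/2$. So there are at most $1+2WJ'/y$ such points, and the
$l$-th largest value of $jw_j$ on the interval is at most $4WJ'/l$. Therefore
\[
\sum_{j\in B}w_j^\rho\le\frac{2J}{J'}\Big(\frac{4WJ'}J\Big)^\rho
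\sum_{l\ge1}l^{-\rho}\le C_\rho W^\rho .
\]
\end{proof}

Let $\psi(x)=\frac12-\{x\}$, where $\{x\}$ is the fractional part, and put
\[
D(t)=\max_{n\le t}\,\sup_x|\sigma_n(\psi(x+\cdot))| .
\]
The next lemma is a classical discrepancy estimate, see \cite{kn},
\cite{dt}. We prove it because we need absolute constants and rational
$\alpha$.

\begin{lemma}\label{disc}
$c\Psi(t)\le1+D(t)\le C\Psi(t)$.
\end{lemma}

\begin{proof}
Put $g_n(x)=\sum_{l<n}\psi(x+l\alpha)$, and recall that
$\sum_{l<q}\psi(x+l/q)=\psi(qx)$. For rational $\alpha$ we may assume
$t\le Q$, since $\sigma_{n+Q}=\sigma_n$. Then in all cases $g_n(x)$ differs
from $\sigma_n(\psi(x+\cdot))$ by at most $1/2$ for $n\le t$. For integers
$1\le d\le q_{k+1}/q_k$ we have
\begin{equation}\label{model}
\Big|g_{dq_k}(x)-\sum_{i=0}^{d-1}\psi\big(q_k(x+i\theta_k)\big)\Big|\le2 .
\end{equation}
Indeed, the points $lm_k/q_k+i\theta_k$, $0\le l<q_k$, $0\le i<d$, are
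$|\theta_k|$-separated. Moving them by $l\theta_k/q_k$ gives the points
$(l+iq_k)\alpha$. The arcs swept are disjoint, and the variation of $\psi$ on
$\mathbb T$ is $2$.

In particular $|g_{q_k}|\le5/2$. Unless $\alpha$ is an integer (when
$\sigma_n=0$), the greedy algorithm writes every $n\le t$ as
$\sum_{k\in I(t)}d_kq_k$ with $0\le d_k\le\kappa_k$. The upper bound follows.

For the lower bound start with $n=0$. Run through $k\in I(t)$ in increasing
order, replacing $n$ by $n+dq_k$, where $d=\lfloor\kappa_k/2\rfloor$. By
induction, $n\le q_k$ before step $k$ and $n\le\min(t,q_{k+1})$ after it.
Before the step the jumps of $g_n$ are $1/(2q_k)$-separated, so $g_n$
oscillates by at most $4$ on any arc of length $1/q_k$. The sum in
(\ref{model}) has period $1/q_k$, and its maximum is at least $d/4$ because
$dq_k|\theta_k|\le1/2$. Since $g_{n+dq_k}(x)=g_n(x)+g_{dq_k}(x+n\alpha)$, we
obtain
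\[
\sup g_{n+dq_k}\ge\sup g_n+d/4-6 .
\]
Hence $D(t)\ge\Psi(t)/8-C(1+\log t)$.

Finally, by Schmidt's theorem \cite{sch}, any sequence of $n$ points of
$[0,1)$ has an initial segment, of length $n'$ say, whose number of points in
some interval $[0,y)$ differs from $n'y$ by at least $c\log n$, with $c$
absolute. As ${\bf 1}_{[0,y)}(x)-y=\psi(x)-\psi(x-y)$, this gives
$\log t\le C(1+D(t))$, and the lower bound follows.
\end{proof}

The rest of the paper is organized as follows. Section 3 bounds $R(t)$ from
above by $\Phi_Y(t)$. Section 4 shows that this order is attained on every
open set of intensities, and derives criteria for the rates $1/t$ and
$1/\sqrt t$. Section 5 applies the results to particular queues.

\section{Quasi-ergodic BDP: upper bounds}

\begin{theorem}\label{upper}
For every $K$ there is $C$ such that, for all $(u,v)\in\cN_{\eps/10}$ with
$\|u\|_Y,\|v\|_Y\le K$,
\[
\|\sigma_n(f)\|\le C\Phi_Y(t),\qquad t\ge1,\quad n\le t .
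\]
In particular, $R(t)\le C\Phi_Y(t)$ on every bounded subset of $\cK(Y)$.
\end{theorem}

The proof rests on the following identities, whose right-hand sides contain
no derivative of $u$. Put $\Gamma=ML-LM$.

\begin{lemma}\label{phase}
Let $(u,v)\in\cN_\eps$ be trigonometric polynomials and
$a(t)=u(x+\alpha t)$. Then
\begin{align}
\alpha\,\partial_xU(t,s)&=a(t)LU(t,s)-a(s)U(t,s)L
+\int_s^ta(\tau)b(\tau)U(t,\tau)\Gamma U(\tau,s)\,d\tau,\label{dU}\\
\alpha\,\partial_x\Pi(t)&=a(t)L\Pi(t)
+\int_{-\infty}^ta(s)b(s)U(t,s)\Gamma\Pi(s)\,ds .\label{dPi}
\end{align}
\end{lemma}

\begin{proof}
By variation of constants,
$\alpha\,\partial_xU(t,s)=\int_s^ta'(\tau)U(t,\tau)LU(\tau,s)\,d\tau$.
Integrate by parts, using
\[
\partial_\tau\big[U(t,\tau)LU(\tau,s)\big]
=-b(\tau)U(t,\tau)\Gamma U(\tau,s).
\]
This gives (\ref{dU}). In the same way (\ref{dPi}) follows from
$\alpha\,\partial_x\Pi(t)=\int_{-\infty}^ta'(s)U(t,s)L\Pi(s)\,ds$. The term
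at $-\infty$ vanishes by (\ref{decay}).
\end{proof}

For a sequence $y=(y_j)$ put $\|y\|_{\rho,1}=\sum_B\|y\|_{\ell^\rho(B)}$, the
sum being over blocks. We use Kellogg's extension of the Hausdorff--Young
inequality \cite{kel}: for $1<r\le2$ and $r'=r/(r-1)$,
\begin{equation}\label{kel}
\Big(\sum_B\|\hat g\|_{\ell^{r'}(B)}^2\Big)^{1/2}\le C_r\|g\|_r .
\end{equation}
For $r=2$ this is Parseval's identity.

\begin{proposition}\label{reg}
Let $1<r\le2$ and $\rho=r'/2$. Let $(u,v)\in\cN_\eps$ with
$\|u\|_r,\|v\|_r\le K$, and let $F=\ell(f)$, where $\ell$ is a linear
functional on $\cB$ of norm at most $1$. Then
\[
\big\|(j\hat F(j))\big\|_{\rho,1}\le C(r,K).
\]
\end{proposition}

\begin{proof}
The Fej\'er means of $(u,v)$ satisfy the same assumptions, and the
corresponding functions $F$ converge uniformly. So we may assume that $u,v$
are trigonometric polynomials.

The norm of $u(x+\alpha\tau)$ in $L^r(dx)$ does not depend on $\tau$. Hence
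Lemma \ref{phase}, (\ref{decay}) and Minkowski's inequality give
\begin{equation}\label{sob}
\Big\|\,\|\partial_x\Pi(t;\cdot)\|\,\Big\|_r\le C\|u\|_r,\qquad
\Big\|\,\|\partial_xU(t,s;\cdot)\|_{\cB_0}\Big\|_r
\le C\|u\|_r(1+t-s)e^{-\gamma(t-s)} .
\end{equation}
These bounds hold for $r=1$ as well. By (\ref{dPi}),
\begin{align*}
\alpha F'(x)={}&\int_0^1u(x+\alpha s)\,\ell\big(L\Pi(s;x)\big)\,ds\\
&+\int_0^1\!\int_{-\infty}^tu(x+\alpha s)v(s)\,
\ell\big(U(t,s;x)\Gamma\Pi(s;x)\big)\,ds\,dt .
\end{align*}
Cut the ranges of $s$ into intervals of length $1/\alpha$ and at most one
shorter interval. In view of the exponential decay in (\ref{decay}) and
(\ref{sob}), it suffices to prove that $\|\hat G\|_{\rho,1}\le C$ for
\[
G(x)=\int_Su(x+\alpha s)v_*(s)k(s,x)\,ds .
\]
Here $S$ is an interval of length at most $1/\alpha$, $v_*$ is $1$ or $v$, and
$k$ is a continuously differentiable kernel with
$\|k(s,\cdot)\|_r+\|\partial_xk(s,\cdot)\|_r\le1$ for all $s\in S$.

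Expand $k(s,x)=\sum_lk_l(s)e(lx)$. Then $G(x)=\sum_le(lx)G_l(x)$, where
\[
\hat G_l(j)=\hat u(j)\int_Sv_*(s)k_l(s)e(j\alpha s)\,ds .
\]
Apply H\"older's inequality within each block, the Cauchy--Schwarz inequality
across blocks, and (\ref{kel}) to both factors. This gives
$\|\hat G_l\|_{\rho,1}\le C\|v_*k_l\|_{L^r(S)}$. The measure $|v_*|^rds$ has
bounded mass on $S$ and $r\le r'$, so
\[
\|v_*k_l\|_{L^r(S)}\le Cy_l,\qquad
y_l:=\Big(\int_S|v_*(s)|^r|k_l(s)|^{r'}ds\Big)^{1/r'} .
\]
The Hausdorff--Young inequality in $x$, for each $s$, yields
$\sum_l\big((1+|l|)y_l\big)^{r'}\le C$. A block translated by $l$ meets at
most $C\log(2+|l|)$ blocks. Therefore
\[
\|\hat G\|_{\rho,1}\le C\sum_l\log(2+|l|)\,y_l
\le C\Big(\sum_l\frac{\log^r(2+|l|)}{(1+|l|)^r}\Big)^{1/r}<\infty .
\]
\end{proof}

\noindent{\bf Proof of Theorem \ref{upper}.}
It suffices to bound $\sigma_n(F)$ for $F=\ell(f)$, $\|\ell\|\le1$.

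\smallskip\noindent{\it The case $Y=L^1$.}
For trigonometric polynomials $u,v$ we have $\|F'\|_1\le C$ by (\ref{sob}),
and $F(y)=\hat F(0)+\int F'(x)\psi(y-x)\,dx$. So $|\sigma_n(F)|\le CD(t)$,
which is Koksma's inequality. Apply Lemma \ref{disc} and pass to the limit
along Fej\'er means.

\smallskip\noindent{\it The cases $Y=L^r$, $r>1$, and $Y=C(\mathbb T)$.}
By inclusion we may assume $Y=L^r$ with $r\le2$. The exponent $\rho=r'/2$ is
finite, so its conjugate exceeds $1$. Now use (\ref{four}), H\"older's
inequality in each block, Lemma \ref{w}(ii) and Proposition \ref{reg}.

\smallskip\noindent{\it The case $Y=H^\beta$.}
Put $u^0=\bar a$, $v^0=\bar b$. For $l\ge1$ let $u^l,v^l$ be the Fourier sums
of $u,v$ over $|j|<2^{l+l_0}$. Here $l_0=l_0(K,\beta)$ is so large that these
sums are within $\eps/10$ of $u,v$ in $L^2$. The numbers
$\xi_l=\|u^l-u^{l-1}\|_2$ and $\eta_l=\|v^l-v^{l-1}\|_2$ satisfy
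\begin{equation}\label{xi}
\sum_{l\ge1}4^{\beta l}(\xi_l^2+\eta_l^2)\le C .
\end{equation}
For any quantity $F[u,v]$ depending on the pair, write
\[
F_{lm}=F[u^l,v^m]-F[u^{l-1},v^m]-F[u^l,v^{m-1}]+F[u^{l-1},v^{m-1}].
\]
This is the integral of a mixed second derivative over the product of the
segments $[u^{l-1},u^l]$ and $[v^{m-1},v^m]$.

Translate the argument of the functions on the first segment by a complex
$\zeta$ with $|{\rm Im}\,\zeta|\le c2^{-l}$. If $c$ is small, they remain
within $\eps/10$ in $L^2$ of their translates by ${\rm Re}\,\zeta$, and the
norm of $u^l-u^{l-1}$ is at most doubled. The translated product of segments
thus lies in $\cN_{\eps/2}$ and is bounded in $L^2$. The translation
multiplies $\hat F(j)$ by $e(j\zeta)$: this is clear for real $\zeta$, and
both sides are holomorphic. Proposition \ref{reg} with $r=2$ and Cauchy's
formula for the mixed derivative, used with ${\rm Im}\,\zeta=\pm c2^{-l}$,
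now give
\[
\sum_j|j\hat F_{lm}(j)|\exp(2\pi c2^{-l}|j|)\le C\xi_l\eta_m .
\]
By (\ref{four}) and Lemma \ref{w}(i),
$|\sigma_n(F_{lm})|\le C4^{\beta l}\xi_l\eta_m\Phi_\beta(t)$. Cauchy's
formula also applies to the bounded remainder in (\ref{Z}). Hence
\begin{equation}\label{Zlm}
\|Z_{lm}(s)\|\le C4^{\beta l}\xi_l\eta_m\Phi_\beta(t),\qquad s\le t .
\end{equation}

The same bound holds with $4^{\beta m}$ in place of $4^{\beta l}$. To see
this, take $T_1$ as the unit of time. This exchanges the roles of $(u,L)$ and
$(v,M)$, multiplies $Z$ by $\alpha$, and replaces $\alpha,t$ by
$1/\alpha,\alpha t$. The derivation of (\ref{Zlm}) used only (\ref{decay}),
the boundedness of $L,M:\cB\to\cB_0$, and Lemma \ref{w}(i). So we need only
check that the new weights satisfy $w'_{j'}\le C|j'|^{2\beta}\Phi_\beta(t)$.
If $\langle j'/\alpha\rangle\ge1/(2\Theta)$, then $w'_{j'}\le2\Theta$. If
$0<\langle j'/\alpha\rangle<1/(2\Theta)$, the integer $j$ nearest to
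$j'/\alpha$ satisfies $\langle j\alpha\rangle=\alpha\langle j'/\alpha\rangle$
and $0<|j|\le2\Theta|j'|$. Then $w'_{j'}\le2\Theta^2w_j$, and Lemma
\ref{w}(i) applies.

Since $4^{\beta\min(l,m)}=2^{-\beta|l-m|}2^{\beta l}2^{\beta m}$, it follows
from (\ref{xi}) that $\sum_{l,m}\|Z_{lm}(s)\|\le C\Phi_\beta(t)$. Finally,
\[
Z[u,v]=Z[u,\bar b]+Z[\bar a,v]-Z[\bar a,\bar b]+\sum_{l,m\ge1}Z_{lm}.
\]
In the first three terms the limiting regime has a period not exceeding
$\Theta$, so they are bounded. As $\sigma_n(f)=Z(n)$, the proof is complete.
\hfill$\Box$

\section{Quasi-ergodic BDP: lower bounds}

The following theorem is the main result of the paper.

\begin{theorem}\label{main}
Let $N<\infty$, or let $N=\infty$ and {\rm(\ref{load})} hold. Let $\cU$ be a
nonempty, bounded, relatively open subset of $\cK(Y)$. Then there are $c,C>0$
such that for all $\alpha\in[\Theta^{-1},\Theta]$ and all $t\ge1$
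\[
c\,\Phi_Y(t)\ \le\ 1+\sup_{(u,v)\in\cU}R(t)\ \le\ C\,\Phi_Y(t).
\]
\end{theorem}

The upper bound is contained in Theorem \ref{upper}. For the lower bound we
first estimate the second order response of the homogeneous process. We then
transfer the estimate to $\cU$ by analytic continuation.

Let $\bar A=\bar aL+\bar bM$, let $\bpi$ be its stationary distribution, and
put $\bh=L\bpi$. From $\bar A\bpi=0$ we get
\begin{equation}\label{comm}
M\bpi=-\frac{\bar a}{\bar b}\,\bh,\qquad
\Gamma\bpi=\frac1{\bar b}\,\bar A\bh .
\end{equation}
By (\ref{decay}), the resolvent $\cR(\omega)=(\ii\omega-\bar A)^{-1}$ exists
on $\cB_0$ for all real $\omega$, and $\|\cR(\omega)\|\le C/(1+|\omega|)$.

\begin{lemma}\label{nondeg}
We have $|\bh|_*>0$, and
$|(\omega^2+\bar A^2)^{-1}\bh|_*\ge c/(1+\omega^2)$ for all real
$\omega\ne0$.
\end{lemma}

\begin{proof}
The first claim holds because $\sum_nnh_n=\sum_n\lambda_n\pi_n>0$. For the
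$l_1$ norm the second claim holds because $\bar A$ is bounded on $l_1$.

For the mean we use the Hilbert space $\mathcal H$ with the product
$(\bx,\by)=\sum_nx_n\overline{y_n}/\pi_n$. The choice of $\delta$ gives
$\sum_n\delta^{2n}\pi_n<\infty$, so $\mathcal H\subset\cB$. By
reversibility, $\bar A$ is self-adjoint and nonpositive on $\mathcal H$, and
it is bounded there. The solution $\bz\in\mathcal H$ of
$(\omega^2+\bar A^2)\bz=\bh$ lies in $\cB_0$, so it is the vector in the
statement. Put $y_n=(n-\sum_ll\pi_l)\pi_n$. Detailed balance gives
$\bar A\by=-\bar a\bh$. By the spectral theorem,
\[
\sum_nnz_n=(\bz,\by)
=\frac1{\bar a}\big(-\bar A(\omega^2+\bar A^2)^{-1}\by,\by\big)
\ge\frac{(\bh,\by)}{\omega^2+\|\bar A\|_{\mathcal H}^2},
\]
and $(\bh,\by)=\sum_n\lambda_n\pi_n$.
\end{proof}

For smooth functions $\varphi,\chi$ on $\mathbb T$ with zero means put
\[
B_n(\varphi,\chi)=\frac{\partial^2}{\partial z_1\partial z_2}\,
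\sigma_n\big(f[\bar a+z_1\varphi,\ \bar b+z_2\chi]\big)\Big|_{z_1=z_2=0}.
\]
The derivatives $P_1,P_2,P_{12}$ of $\Pi(s;x)$ with respect to $z_1$, $z_2$
and both are the unique bounded solutions in $\cB_0$ of
\begin{equation}\label{var}
\begin{aligned}
P_1'&=\bar AP_1+\varphi(x+\alpha s)L\bpi,\qquad
P_2'=\bar AP_2+\chi(s)M\bpi,\\
P_{12}'&=\bar AP_{12}+\varphi(x+\alpha s)LP_2+\chi(s)MP_1 .
\end{aligned}
\end{equation}
Thus $B_n=\sigma_n\big(\int_0^1P_{12}(s;\cdot)\,ds\big)$ is bilinear in
$\varphi,\chi$.

\begin{proposition}\label{test}
There are $c,C>0$ with the following property. Whenever $\Phi_Y(t)\ge C$,
there exist $n\le t$ and smooth real functions $\varphi,\chi\ge-1$, with zero
means and $Y$-norms at most $C$, such that
\[
|B_n(\varphi,\chi)|_*\ge c\,\Phi_Y(t).
\]
\end{proposition}

\begin{proof}
{\it Step 1: beats of two harmonics.}
Let $k\in I(t)$ and $\kappa_k\ge C_1$, where $C_1>\Theta$ is a large
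constant. Then $|\theta_k|\le1/C_1$, so $1\le m_k\le2\Theta q_k$. Take
$\varphi(x)=e(q_kx)$ and $\chi(s)=e(-m_ks)$, and put $\omega_1=2\pi q_k\alpha$,
$\omega=2\pi\theta_k$. By (\ref{var}),
$P_{12}=e(q_kx)e^{\ii\omega s}\bz(\omega)$, where
\[
\bz(\omega)=\cR(\omega)\big[L\cR(\omega-\omega_1)M\bpi
+M\cR(\omega_1)L\bpi\big].
\]
The resolvent identity gives $\|\bz(\omega)-\bz(0)\|\le C|\omega|/\omega_1$.
Put $\by=\cR(\omega_1)\bh$. By (\ref{comm}),
\[
\bar b\,\bz(0)=-\bar A^{-1}\big(\bar bM\by-\bar aL\overline{\by}\big).
\]
The imaginary part of the bracket is $\bar A\,{\rm Im}\,\by$. Hence
\[
\bar b\ {\rm Im}\,\bz(0)=-{\rm Im}\,\by
=\omega_1(\omega_1^2+\bar A^2)^{-1}\bh .
\]
Since $\omega_1\ge2\pi/\Theta$ and $|\omega|\le2\pi/C_1$, Lemma \ref{nondeg}
shows that $|\bz(\omega)|_*\ge c/q_k$ if $C_1$ is large enough.

As $q_k\alpha\notin\mathbb Z$, we have $\int e(q_kx)\,d\nu=0$, and so
$B_n=\bz(\omega)\int_0^ne^{\ii\omega s}ds$. Take
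$n=\lfloor\min(t,q_{k+1})/2\rfloor$. Then $|\omega|n\le\pi$, and the integral
has modulus at least $2n/\pi$. Thus $|B_n|_*\ge c\kappa_k$. By bilinearity
this remains true, with $c/4$, after each of $\varphi,\chi$ is replaced by a
suitable choice of its real or imaginary part.

Choosing $k$ with the largest $\kappa_k$ proves the proposition for
$Y=C(\mathbb T)$ and $Y=L^r$, $r>1$. For $Y=H^\beta$ choose $k$ with the
largest $\kappa_kq_k^{-2\beta}$, and multiply both functions by
$q_k^{-\beta}$.

\smallskip\noindent{\it Step 2: short pulses.}
Let $Y=L^1$, and let $\varphi,\chi\ge-1$ be smooth with zero means. Then
$\|\varphi\|_1,\|\chi\|_1\le2$, and all bounds below are uniform in
$\varphi,\chi$. Call a function $g$ on $\mathbb T$ {\it negligible} if
$\|\sigma_n(g)\|\le C\Phi_0(t)$ for $n\le t$. A difference
$g(x+\alpha)-g(x)$ with bounded $g$ is negligible. So is a continuous
function with Fourier coefficients $O(j^{-2})$, by (\ref{four}) and Lemma
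\ref{w}(ii) with $\rho=2$. We write $\equiv$ for equality up to a negligible
function.

Put $\Lambda=\alpha^{-1}\psi*\varphi$. Then $\Lambda$ is bounded,
$\hat\Lambda(j)=O(1/|j|)$, and
$\partial_s\Lambda(x+\alpha s)=\varphi(x+\alpha s)$. Since
$\cR(\omega)=(\ii\omega)^{-1}+O(\omega^{-2})$, we have
\[
P_1=\Lambda(x+\alpha s)L\bpi+\Xi(x+\alpha s),\qquad \hat\Xi(j)=O(j^{-2}).
\]
The function $P_2$ does not depend on $x$. It has period $1$, is bounded, and
has bounded variation over a period. Also $P_{12}$ is bounded, and
$P_{12}(1;x)=P_{12}(0;x+\alpha)$.

Integrate the last equation of (\ref{var}) over $0\le s\le1$, and integrate
the term with $\varphi$ by parts. We get
\begin{align*}
-\bar A\int_0^1P_{12}\,ds\equiv{}&
\Gamma\bpi\int_0^1\chi(s)\Lambda(x+\alpha s)\,ds\\
&+\int_0^1\chi(s)M\,\Xi(x+\alpha s)\,ds
-\int_0^1\Lambda(x+\alpha s)L\bar AP_2(s)\,ds .
\end{align*}
The last two integrals have Fourier coefficients $O(j^{-2})$ in $x$. For the
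last one this is because $\int_0^1e(j\alpha s)P_2(s)\,ds=O(1/|j|)$. The same
is true of $\int_0^1\Lambda(x+\alpha s)\,ds$. By (\ref{comm}),
\begin{equation}\label{pulse}
\int_0^1P_{12}\,ds\equiv-\frac{\bh}{\bar b}
\int_0^1(\chi(s)+1)\Lambda(x+\alpha s)\,ds .
\end{equation}

Since $\psi$ is right continuous, there are $n\le t$ and $x_0$, with $-x_0$
outside the orbit $\{l\alpha:l\ge0\}$, such that
$|\sigma_n(\psi(x_0+\cdot))|\ge D(t)/2$. Let $\varrho$ be a smooth
probability density on $\mathbb T$ supported in $(0,\eta)$. Take
$\chi=\varrho-1$ and $\varphi=\varrho(\cdot+x_0)-1$. As $\eta\to0$, the
integral on the right of (\ref{pulse}) converges boundedly to
$\alpha^{-1}\psi(x+x_0)$ for $x\ne-x_0$. So for small $\eta$, by Lemmas
\ref{disc} and \ref{nondeg},
\[
|B_n(\varphi,\chi)|_*\ge c_2\Psi(t)-C_2\Phi_0(t).
\]
If $C_2\Phi_0(t)\le c_2\Psi(t)/2$, we are done. Otherwise
$\Phi_0(t)\ge c\Psi(t)$, and the functions of Step 1 have the required
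property.
\end{proof}

\noindent{\bf Proof of Theorem \ref{main}.}
Suppose that the lower bound fails. Then there are $\alpha_l,t_l$ such that
$(1+\sup_\cU R(t_l))/\Phi^{(l)}\to0$, where $\Phi^{(l)}=\Phi_Y(t_l)$ and both
$R$ and $\Phi_Y$ are computed for $\alpha_l$. In particular
$\Phi^{(l)}\to\infty$. Take $n_l,\varphi_l,\chi_l$ from Proposition
\ref{test}. Choose linear functionals $\ell_l$ with
$|\ell_l(\bx)|\le|\bx|_*$ and
$|\ell_l(B_{n_l}(\varphi_l,\chi_l))|\ge c\Phi^{(l)}$.

Fix $(u_0,v_0)\in\cU$. For $z=(z_0,z_1,z_2)\in\mathbb C^3$ put
\begin{gather*}
u_z=\bar a+z_0(u_0-\bar a)+z_1\varphi_l,\qquad
v_z=\bar b+z_0(v_0-\bar b)+z_2\chi_l,\\
H_l(z)=\ell_l\big(\sigma_{n_l}(f[u_z,v_z])\big)/\Phi^{(l)} .
\end{gather*}
There is a connected open neighbourhood $\mathcal O$ of
$[0,1]\times\{0\}\times\{0\}$, independent of $l$, on which the pairs
$(u_z,v_z)$ lie in $\cN_{\eps/10}$ and are uniformly bounded in $Y$. The
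functions $H_l$ are holomorphic on $\mathcal O$, and by Theorem \ref{upper}
they are uniformly bounded. By Montel's theorem a subsequence converges
locally uniformly to a holomorphic function $H$, and
\begin{equation}\label{contr}
|\partial_{z_1}\partial_{z_2}H(0)|\ge c>0 .
\end{equation}

Now consider the real box
\[
1-2\eta<z_0<1-\eta,\qquad 0<z_1<\eta\bar a,\qquad 0<z_2<\eta\bar b .
\]
On it $u_z,v_z$ are nonnegative, because $\varphi_l,\chi_l\ge-1$, and they are
within $C\eta$ of $u_0,v_0$ in $Y$. So for a small $\eta$, independent of
$l$, the box lies in $\mathcal O$ and these pairs lie in $\cU$. By (\ref{R})
and our assumption, $H$ vanishes on the box. A holomorphic function on
$\mathcal O$ that vanishes on an open subset of $\mathbb R^3$ is identically
zero. This contradicts (\ref{contr}).
\hfill$\Box$

\medskip
In the corollaries $\alpha$ is fixed. Conditions on the growth of $q_k$ are
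regarded as satisfied when $\alpha$ is rational.

\begin{corollary}\label{baire}
Let $W(t)\ge1$, $t\ge1$. If $\Phi_Y/W$ is bounded, then $R/W$ is bounded for
every pair in $\cK(Y)$. Otherwise $R/W$ is unbounded for a dense $G_\delta$
set of pairs in $\cK(Y)$.
\end{corollary}

\begin{proof}
The first claim follows from Theorem \ref{upper}. For each integer $m$ the
set of pairs with $R(t)\le mW(t)$ for all $t\ge1$ is closed. If one of these
sets has an interior point, then $\Phi_Y/W$ is bounded by Theorem \ref{main}.
Now apply Baire's theorem.
\end{proof}

\begin{corollary}\label{crit}
The time averages converge at the rate $O(1/t)$ for every pair in $\cK(Y)$ if
and only if

{\rm(i)} for $Y=L^1$: $\alpha$ is rational;

{\rm(ii)} for $Y=L^r$, $1<r\le\infty$, and $Y=C(\mathbb T)$: $\alpha$ is
rational or badly approximable, that is, $q_{k+1}=O(q_k)$;

{\rm(iii)} for $Y=H^\beta$: $q_{k+1}=O(q_k^{1+2\beta})$.
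\end{corollary}

\begin{proof}
Take $W=1$. Note that $\kappa_k\ge1$ and
$\sup_t\Phi_\beta(t)=1+\sup_kq_{k+1}q_k^{-1-2\beta}$.
\end{proof}

By Khinchin's metric theorem, condition (ii) fails for almost every $\alpha$,
whereas (iii) holds for almost every $\alpha$, however small $\beta>0$ is.

Next we consider averages along a single trajectory. Let $\hat\bpi(t)$ be the
vector of the fractions of $[0,t]$ that $X$ spends in each state.

\begin{corollary}\label{emp}
Let $Y=L^r$, $1\le r\le\infty$, or $Y=C(\mathbb T)$. Then
${\rm E}|\hat\bpi(t)-\tilde\bpi|_*=O(t^{-1/2})$ for every pair in $\cK(Y)$ if
and only if $q_{k+1}=O(q_k^2)$.
\end{corollary}

\begin{proof}
For $s\le\tau$, the covariance of the indicators of $X(s)=n$ and $X(\tau)=n$
equals $p_n(s)\big(U(\tau,s)({\bf e}_n-\bp(s))\big)_n$. By (\ref{decay}) and
the boundedness of $\|\bp(s)\|$, it is $O(\delta^{-n}e^{-\gamma(\tau-s)})$.
Hence ${\rm Var}\,\hat\pi_n(t)\le C\delta^{-n}/t$, and
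${\rm E}|\hat\bpi(t)-{\rm E}\hat\bpi(t)|_*\le Ct^{-1/2}$. So the stated bound
is equivalent to $R(t)=O(\sqrt t)$. By Corollary \ref{baire}, it holds for
all pairs exactly when $\Phi_Y(t)=O(\sqrt t)$.

If $q_{k+1}=O(q_k^2)$, then $\kappa_k=O(\min(t,q_{k+1})^{1/2})$. Since
$q_{k+2}\ge2q_k$, this gives $\Phi_0(t)\le\Psi(t)=O(\sqrt t)$. The converse
follows from $\Phi_0(q_{k+1})\ge q_{k+1}/q_k$.
\end{proof}

\begin{remark}{\rm
In \cite{gz} the intensities may also contain locally integrable terms
$a_2(t),b_2(t)$ tending to zero. The last step of the proof of Lemma
\ref{erg} shows that (\ref{decay}) then holds for the perturbed system for
$t\ge s\ge0$, with a constant depending on $a_2,b_2$. The difference
$\bp-\Pi$ solves that system with the forcing term $(a_2L+b_2M)\Pi$. So
$\tilde\bpi$ does not change, and $R(t)$ changes by
$O\big(1+\int_0^t(|a_2|+|b_2|)\,ds\big)$. In particular, integrable
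remainders do not affect the order of $1+R(t)$.}
\end{remark}

\section{$M_t/M_t/S$ and $M_t/M_t/S/S$ queues}

For the $M_t/M_t/S$ queue, $S\ge1$, we have $\lambda_n=1$ and
$\mu_n=\min(n,S)$. Condition (\ref{load}) says that the traffic intensity
$\bar a/(S\bar b)$ is less than $1$. For the $M_t/M_t/S/S$ queue the state
space is finite, and no load condition is needed. None is needed for the
multiserver queue with discouragements of \cite{gz} either, since there
$\lambda_n\to0$.

Let $R(t)$ be the accumulated error of the time-averaged mean length of the
queue. Denote by $\Delta_Y(t)$ the supremum of $1+R(t)$ over the open unit
ball of $\cK(Y)$ centred at $(\bar a,\bar b)$.

\begin{proposition}
For the underloaded $M_t/M_t/S$ queue, the $M_t/M_t/S/S$ queue and the queue
with discouragements, $\Delta_Y(t)$ has the following exact orders. The
constants do not depend on $t$ or on the integer $Q\ge2$.
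\begin{center}
\begin{tabular}{llcc}
$T_2/T_1$ & range & $Y=L^1$ & $Y=C(\mathbb T)$\\ \hline
$(Q+1)/Q$ & $t\ge Q$ & $Q$ & $Q$\\
$Q'/Q$ & $t\ge Q$ & $\log Q$ & $1$\\
$\sqrt2$ & $t\ge2$ & $\log t$ & $1$\\
$e$ & $t\ge16$ & $(\log t/\log\log t)^2$ & $\log t/\log\log t$
\end{tabular}
\end{center}
In the second line $Q<Q'$ are consecutive Fibonacci numbers.
\end{proposition}

\begin{proof}
Apply Theorem \ref{main} with $\Theta=3$. In the first line $q_1=Q$. In the
second and third lines the partial quotients are at most $2$. In the last
line $e=[2;1,2,1,1,4,1,1,6,\dots]$. So $\log q_k$ is of order $k\log k$, and
the maximum and the sum of the first $k$ partial quotients are of orders $k$
and $k^2$.
\end{proof}

\begin{remark}{\rm
In each of the first two lines the intensities have the common period $Q$,
and periodicity alone gives $R(t)\le CQ$. For continuous intensities this is
the true worst-case order in the first line, and it is too large by a factor
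of order $Q$ in the second. Thus, even for commensurate periods, the
worst-case error over continuous intensities is set by the largest partial
quotient of $T_2/T_1$, and not by the common period.}
\end{remark}

\begin{remark}{\rm
The lower constant in Theorem \ref{main} comes from a compactness argument
and is not explicit. We have not studied how the constants behave in heavy
traffic.}
\end{remark}

\begin{thebibliography}{99}

\bibitem{dz} E. A. van Doorn and A. I. Zeifman, On the speed of convergence
to stationarity of the Erlang loss system, {\it Queueing Syst.} 63 (2009),
241--252.

\bibitem{dt} M. Drmota and R. F. Tichy, {\it Sequences, Discrepancies and
Applications}, Lecture Notes in Math. 1651, Springer, 1997.

\bibitem{fqz} C. Feng, B. Qu and H. Zhao, Random quasi-periodic paths and
quasi-periodic measures of stochastic differential equations,
arXiv:1908.10015.

\bibitem{gz} B. L. Granovsky and A. Zeifman, Nonstationary queues: estimation
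of the rate of convergence, {\it Queueing Syst.} 46 (2004), 363--388;
arXiv:math/0311142.

\bibitem{hm} M. Hairer and J. C. Mattingly, Yet another look at Harris'
ergodic theorem for Markov chains, arXiv:0810.2777.

\bibitem{kel} C. N. Kellogg, An extension of the Hausdorff--Young theorem,
{\it Michigan Math. J.} 18 (1971), 121--127.

\bibitem{klm} S. Klein, X.-C. Liu and A. Melo, Uniform convergence rate for
Birkhoff means of certain uniquely ergodic toral maps, arXiv:1906.07256.

\bibitem{kn} L. Kuipers and H. Niederreiter, {\it Uniform Distribution of
Sequences}, Wiley, 1974.

\bibitem{ll} R. Liu and K. Lu, Exponential mixing and limit theorems of
quasi-periodically forced 2D stochastic Navier--Stokes equations in the
hypoelliptic setting, arXiv:2205.14348.

\bibitem{mag} W. Magnus, On the exponential solution of differential
equations for a linear operator, {\it Comm. Pure Appl. Math.} 7 (1954),
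649--673.

\bibitem{mar} B. Margolius, The periodic steady-state solution for queues
with Erlang arrivals and service and time-varying periodic transition rates,
arXiv:2107.13244.

\bibitem{sch} W. M. Schmidt, Irregularities of distribution, VII,
{\it Acta Arith.} 21 (1972), 45--50.

\bibitem{tzz} S. N. T. Tu, J. Zhang and S. Zhu, Convergence rate of Birkhoff
average for toral quasi-periodic rotations and applications,
arXiv:2608.02489.

\bibitem{z95} A. I. Zeifman, Upper and lower bounds on the rate of
convergence for nonhomogeneous birth and death processes,
{\it Stochastic Process. Appl.} 59 (1995), 157--173.

\bibitem{zl} A. Zeifman, S. Leorato, E. Orsingher, Ya. Satin and G. Shilova,
Some universal limits for nonhomogeneous birth and death processes,
{\it Queueing Syst.} 52 (2006), 139--151.

\bibitem{zs} A. Zeifman, Ya. Satin, A. Kryukova, R. Razumchik, K. Kiseleva
and G. Shilova, On the three methods for bounding the rate of convergence for
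some continuous-time Markov chains, arXiv:1911.04086.

\end{thebibliography}

\end{document}
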